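\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Prob}{Problem}
\newtheorem{Rem}{Remark}
\newtheorem{Asump}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Nb}{\overline N}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Distributive Learning for OFDMA Power and Subband Allocation with an $\mathcal O(K^{-2/3})$ Optimality Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study delay minimization in an OFDMA uplink with $K$ heterogeneous users, $N_F$ subbands, exponential packet sizes, and individual constraints on power and packet drop rate. Cui and Lau proposed a learning algorithm with a per-stage auction for this system and stated that it becomes optimal as $K$ grows, without a rate. We give a distributive online algorithm in which users bid one bit per subband and the base station announces the number of active users. When per-user traffic and power scale as $1/K$, the algorithm converges almost surely, meets every constraint, and has a cost per user within $\mathcal O(K^{-2/3})$ of the centralized optimum, uniformly in $N_F$. No mixing, non-degeneracy or attractor condition is needed. Its delay is also within a constant factor of the optimum, uniformly in the load. For Bernoulli arrivals, a matching converse determines the order of the excess of the optimal cost over a static relaxation. Finally, we prove that water-filling with a water-level set by the local queue, as used by Cui and Lau, loses a factor $\Omega(K^{1/6})$ at critical load. It also fails to be asymptotically optimal at fixed loads close to one.
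\end{abstract}

\section{Introduction}\label{sec:intro}

Delay-aware resource allocation has been studied from several directions. For one fading link, Berry and Gallager \cite{BG} showed that operating within $\eps$ of the minimum power requires a delay of order $\eps^{-1/2}$. Neely \cite{Neely07} attained this order, up to a logarithm, in downlinks with a fixed number of users. Delay bounds that do not grow with the number of users are known for ON/OFF channels without power control \cite{Neely08}. For the uplink, learning algorithms in which users bid for the channel were proposed in \cite{SKB,CL}. In particular, Cui and Lau \cite{CL} formulated OFDMA power and subband allocation as a constrained Markov decision problem (CMDP) and approximated its Q-factor by a sum of per-user terms. Their Theorem~1 gives almost sure convergence under a condition on products of transition matrices. Their Theorem~2 states that the limit is globally optimal as the number of users $K$ grows at fixed total traffic. Three issues remain.

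\begin{itemize}
\item \textbf{The Optimality Gap for Finite $K$.} No rate is given in \cite{CL}. The closest quantitative results concern weakly coupled MDPs. For fully heterogeneous subsystems, the best average-cost gap known to us is $\mathcal O(K^{-1/2})$ per subsystem, both for planning \cite{ZHW} and for learning from a simulator \cite{WZWX}. A gap of $\mathcal O(1/K)$ is known for identical subsystems under non-degeneracy and local stability \cite{HZXCW}. These theorems use budgets proportional to $K$ and bounded mixing times, and have no individual average constraints. They do not cover the OFDMA problem.

\item \textbf{Local Power Control.} In \cite{CL}, the water-level of a user depends on its own queue only. With many light users, that queue says little about the congestion of the cell. The price of this restriction has not been determined.

\item \textbf{Individual Constraints.} Once the transmit rates respond to the congestion of the cell, each user's power depends on the traffic of all the others. All $2K$ constraints must still be met, without prior knowledge of the traffic and channel statistics.
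\end{itemize}

We address these issues in the exponential packet size model of \cite[Theorem~2]{CL}. Let $J^*$ be the optimal total cost, $J_0\le J^*$ the value of a static relaxation, and $\rho$ the fraction of the band needed to carry all traffic within the power budgets. Put $\eps=\max\{1-\rho,K^{-2/3}\}$. We construct a distributive online algorithm that is almost surely feasible and has cost at most $J_0+\mathcal O(\eps^{-1/2})$. Its gap per user is therefore $\mathcal O(K^{-2/3})$, and $\mathcal O(1/K)$ at any fixed $\rho<1$. For delay costs we prove $J^*=\Omega(\eps^{-1/2})$, so the algorithm is within a constant factor of the optimum at every load. For Bernoulli arrivals and buffers of at least two packets, we obtain $J^*=J_0+\Theta(\eps^{-1/2})$.

In contrast, local water-filling costs $\Omega(1/\max\{1-\rho,K^{-1/2}\})$. Hence the optimality claim of \cite[Theorem~2]{CL} does not hold in general, and our guarantee cannot be obtained by a finer analysis of that algorithm.

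The idea of sending slightly faster when the backlog is large and slightly slower when it is small comes from \cite{BG,Neely07}. The exponents $1/3$ and $1/2$ also separate dynamic from static pricing in a single large queue \cite{KR}; see \cite{QV} for related tradeoffs under state-dependent rates. Our contribution is to make many finite buffers act as one shared buffer, with constants independent of $K$, individual constraints, distributed information and no logarithmic loss.

\section{System Models}\label{sec:model}

One base station (BS) serves $K$ users over $N_F$ subbands, in slots of duration $\tau$. Table~\ref{tab:not} collects the main symbols.

\begin{table}[h]
\centering\footnotesize
\begin{tabular}{|c|l|}
\hline
$N_Q$, $\Nb_k$ & buffer size, mean packet size\\
$P_k$, $P_k^d$ & power budget, drop rate budget\\
$h_k$ & largest channel gain of user $k$\\
$a_k(q)$ & admitted packet rate at queue length $q$\\
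$g_k(\theta)$ & band fraction needed for throughput $\theta$\\
$\rho$, $\eps$ & load, $\max\{1-\rho,K^{-2/3}\}$\\
$\ell_k$, $m_k$ & floor, base service time\\
$L(t)$ & number of active users\\
\hline
\end{tabular}
\caption{Main Notations.}\label{tab:not}
\end{table}

\subsection{Physical Layer Model}

Let $s_{k,n}\in\{0,1\}$, with $\sum_k s_{k,n}=1$, be the allocation of subband $n$. Let $p_{k,n}\ge0$ be the transmit power and $G_{k,n}=|H_{k,n}|^2$ the channel gain. With natural logarithms, user $k$ has rate
\[
R_k=\sum_n s_{k,n}\log(1+p_{k,n}G_{k,n}).
\]

\begin{Asump}\label{as:H}
The gains $G_{k,n}(t)$ are independent over $k$, $n$ and $t$. Their law depends only on $k$ and has finite support, with largest value $h_k>0$.
\end{Asump}

\subsection{Source Model and Queue Dynamics}

\begin{Asump}\label{as:A}
The numbers of arriving packets $A_k(t)$ are independent over $k$ and $t$, and independent of the channels. Their law depends only on $k$. Packet sizes of user $k$ are exponential with mean $\Nb_k$.
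\end{Asump}

We use the transition law of \cite[Sec.~V-A]{CL}. Let $Q_k\in\{0,\dots,N_Q\}$ be the queue length and $\mu_k=R_k\one[Q_k>0]/\Nb_k$. An action is admissible if $\sum_k\mu_k\tau\le1$. At most one packet departs in a slot. Given the past and the current action, a packet of user $k$ departs with probability $\mu_k\tau$, independently of the arrivals in that slot. With $D_k(t)$ the indicator of this event,
\begin{equation}\label{eq:dyn}
Q_k(t+1)=\min\{Q_k(t)-D_k(t)+A_k(t),\,N_Q\}.
\end{equation}
The cost of a slot is $\sum_k\beta_kf(Q_k)$, where $f$ is nondecreasing and $f(0)=0$. Define
\[
a_k(q)=\frac{\E\min\{A_k,N_Q-q\}}{\tau},\quad \lambda_k=a_k(0),\quad \kappa_k=\frac{\Nb_k}{N_F}.
\]

\begin{Asump}[Many Comparable Users]\label{as:scale}
There is a constant $b\ge2$ such that $1\le N_Q\le b$, $f(N_Q)\le b$ and, for all $k$,
\begin{gather*}
K\lambda_k,\ \kappa_k,\ \beta_k\in[1/b,b],\qquad \Pr[G_{k,n}=h_k]\ge1/b,\\
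\frac{P_kh_k}{\lambda_k\Nb_k}\in[1+1/b,\,b],\qquad P_k^d\in[1/b,\,1-1/b].
\end{gather*}
Moreover, $K\ge K_0$ and $\tau\le\tau_0$, for a sufficiently large $K_0$ and a sufficiently small $\tau_0\le1/(2b)$ that depend only on $b$.
\end{Asump}

Throughout, $c$ and $C$ are positive constants that depend only on $b$ and may change from line to line.

For fixed $N_F$, Assumption~\ref{as:scale} keeps the total traffic bounded, as in \cite[App.~G]{CL}, and gives each user a power budget proportional to its traffic. The ratio $P_kh_k/(\lambda_k\Nb_k)$ must exceed one for the user to carry its traffic even with unlimited bandwidth. After a change of time unit, the assumption also covers fixed per-user parameters with $N_F\propto K$ and $\tau=\mathcal O(1/K)$. All users may differ from one another.

\section{CMDP Formulation and Static Relaxation}\label{sec:cmdp}

\subsection{CMDP Formulation}

\begin{Prob}[Delay-Optimal CMDP]\label{pr:cmdp}
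Find the infimum $J^*$ of
\[
J=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\E\sum_k\beta_kf(Q_k(t))
\]
over all policies such that, for every $k$,
\begin{align}
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E\sum_np_{k,n}(t)&\le P_k,\label{eq:pow}\\
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E\,\one[Q_k(t)=N_Q]&\le P_k^d.\label{eq:drop}
\end{align}
\end{Prob}

Such policies are called \emph{feasible}. They may be centralized, randomized and history dependent, and may know all the statistics.\footnote{The benchmark in \cite{CL} is a feasible solution of the centralized Bellman equation at a saddle point of the Lagrangian. Such a policy is also optimal in the present class.}

\subsection{Static Relaxation}

Let $\phi(r)=(e^r-1)/r$ and $\phi(0)=1$. Sending at spectral efficiency $r$ over gain $h_k$ costs energy $\phi(r)/h_k$ per nat. For a throughput of $\theta\in(0,\lambda_k]$ packets per second, define the affordable spectral efficiency and the required fraction of the band by
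\[
r_k(\theta)=\phi^{-1}\Big(\frac{P_kh_k}{\theta\Nb_k}\Big),\qquad g_k(\theta)=\frac{\kappa_k\theta}{r_k(\theta)},
\]
and put $g_k(0)=0$. The function $g_k$ is the inverse of the increasing concave map $x\mapsto(x/\kappa_k)\log(1+P_kh_k/(N_Fx))$. It is therefore increasing and convex, with $g_k'=\kappa_k/(r_k-1+e^{-r_k})$. Assumption~\ref{as:scale} gives
\begin{equation}\label{eq:reg}
c\le r_k\le C\ \text{on }[\lambda_k/b^2,\lambda_k],\quad g_k'\le C\ \text{on }(0,\lambda_k].
\end{equation}

A \emph{plan} is a family $\pi=(\pi_k)$ of probability vectors on $\{0,\dots,N_Q\}$. Its cost and its load are
\[
F(\pi)=\sum_k\beta_k\,\pi_k\cdot f,\qquad \Psi(\pi)=\sum_kg_k(\pi_k\cdot a_k).
\]
Since $a_k(q)\ge\lambda_k/N_Q$ for $q<N_Q$, the condition $\pi_k(N_Q)\le P_k^d$ implies $\pi_k\cdot a_k\in[\lambda_k/b^2,\lambda_k]$. Following the idea of Whittle \cite{Whittle}, we impose the subband constraint only on average.

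\begin{Prob}[Static Relaxation]\label{pr:static}
Find the minimum $J_0$ of $F(\pi)$ subject to $\Psi(\pi)\le1$ and $\pi_k(N_Q)\le P_k^d$ for all $k$.
\end{Prob}

\begin{Lem}[Static Lower Bound]\label{lem:static}
We have $J^*\ge J_0$.
\end{Lem}
\begin{IEEEproof}See Appendix A.\end{IEEEproof}

Define the load and the effective slack by
\[
\rho=\sum_kg_k(\lambda_k),\qquad \eps=\max\{1-\rho,\,K^{-2/3}\}.
\]
If $\rho\le1$, then $J_0=0$. If $\rho>1$, a positive fraction of the traffic has to be dropped.

\begin{Asump}[Strict Feasibility]\label{as:slater}
Problem~\ref{pr:static} remains feasible when the right-hand sides of its constraints are lowered by $1/(2b)$.
\end{Asump}

This is automatic for $\rho\le1$: let each $\pi_k$ put mass $1/(2b)$ on $N_Q$ and the rest on $0$, and use the convexity of $g_k$. Assumptions~\ref{as:H}--\ref{as:slater} are in force in the rest of the paper.

\section{Decentralized Solution via One-Bit Auction and Local Learning}\label{sec:alg}

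Time is divided into epochs, and epoch $j$ has $j$ slots. In each epoch, user $k$ has a \emph{floor} $\ell_k\in\{0,\dots,N_Q\}$ and a \emph{base service time} $m_k$, and all users share a target backlog $V$. We first describe the auction for given values of these parameters, and then how they are learned. The design constants $M$, $L_0$, $M_1$ and $M_2$ depend only on $b$. They are fixed in this order in Appendices B and D, before $K_0$.

\subsection{Per-Stage Subband Auction}

User $k$ is \emph{active} if $Q_k>\ell_k$. It keeps a list of $(Q_k-\ell_k)^+$ \emph{tags}, each of which prescribes a service time. All its tags equal $m_k$ at the start of the epoch. With $\hat h_k$ the estimate of $h_k$, a slot proceeds as follows.

\begin{itemize}
\item \textbf{Bidding}: Each active user signals its presence and bids one bit, $\one[G_{k,n}=\hat h_k]$, for each subband.
\item \textbf{Subband Allocation}: The BS gives each subband to a uniformly chosen user among those who bid $1$. A subband with no such user carries no power. The BS announces the winners and the number $L$ of active users.
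\item \textbf{Power Allocation}: On each subband it has won, a user whose oldest tag is $m$ transmits with power
\begin{equation}\label{eq:p}
p_{k,n}=(e^{\kappa_k/m}-1)/\hat h_k.
\end{equation}
\item \textbf{Tag Update}: A departure deletes the oldest tag. Each packet admitted above the floor adds the tag $m_k(1+u)$, where
\begin{equation}\label{eq:u}
u=M\Big(\frac1{L+L_0}-\frac1V\Big).
\end{equation}
\end{itemize}

\begin{Rem}[Interpretation]
The rule \eqref{eq:p} is water-filling on the best channel state, with a level set by the congestion of the cell. The feedback \eqref{eq:u} keeps about $V$ users active, so that a subband is rarely wasted. The rate is chosen when a packet arrives. Since arrivals are independent of the past, each user samples the same fluctuations of $u$, and their first-order effect on its power averages out.
\end{Rem}

\subsection{Online Per-User Learning Algorithm}

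User $k$ takes for $\hat h_k$ the largest gain it has observed, and updates, for every $q$,
\[
\hat a_k(q)\leftarrow\hat a_k(q)+\frac1t\Big(\frac{\min\{A_k(t),N_Q-q\}}{\tau}-\hat a_k(q)\Big).
\]
We use these estimates in the usual plug-in manner (cf.\ \cite{WZWX}). A hat marks a quantity computed from their values at the start of the current epoch. In a \emph{silent} epoch nobody transmits. Let $\eta=M_2K^{-2/3}$. Epoch $j$ is prepared in three steps.

\begin{itemize}
\item \textbf{Load Estimation}: The epoch is silent unless, for all $k$, $K\hat\lambda_k\in[\frac1{2b},2b]$ and $P_k\hat h_k/(\hat\lambda_k\Nb_k)\in[1+\frac1{2b},2b]$. If these conditions hold, the users report $\hat g_k(\hat\lambda_k)$. The BS forms $\hat\eps$ and announces $V=M_1\hat\eps^{-1/2}$.

\item \textbf{Pricing}: The response of user $k$ to a price $\nu\ge0$ is the probability vector $\pi_k$ that minimizes
\begin{equation}\label{eq:resp}
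\beta_k\,\pi_k\cdot f+\|\pi_k\|_2^2/K+\nu\,\hat g_k(\pi_k\cdot\hat a_k)
\end{equation}
subject to $\pi_k(N_Q)\le P_k^d-\eta$. The user reports only $\hat g_k(\pi_k\cdot\hat a_k)$. The price \emph{passes} if $\hat\Psi(\pi)\le1-\hat\eps$. The BS makes $j$ bisection steps on $[0,j]$. A passing midpoint replaces the upper end, and any other midpoint replaces the lower end. The plan $\pi$ of the epoch is the response to the final upper end.

\item \textbf{Floor Selection}: Each user independently draws $\ell_k\sim\pi_k$, sets $\tilde m_k=\kappa_k/\hat r_k(\pi_k\cdot\hat a_k)$ and reports $\hat a_k(\ell_k)\tilde m_k$. The BS announces the sum $X$ of these reports. If $X<\hat\Psi(\pi)/2$, the epoch is silent. Otherwise $m_k=\tilde m_k/X$.
\end{itemize}

In a non-silent epoch, \eqref{eq:reg} holds for the estimates as well, so $\tilde m_k$, $\hat\Psi(\pi)$, $X$ and $m_k$ lie in $[c,C]$. We shall take $L_0,M_1\ge2M$, so that $|u|\le1/2$. All tags then lie in an interval $[c,C]$ that does not depend on the design constants. By \eqref{eq:p}, a user with oldest tag $m$ that wins a fraction $z$ of the subbands has $\mu_k=z/m$. Hence $\sum_k\mu_k\le C$, and the actions are admissible for small $\tau_0$.

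\begin{Rem}[Signaling and Memory]
The auction needs at most $N_F+1$ uplink bits per user and slot. Averaged over the epoch, its preparation adds $\mathcal O(1)$ scalars and $\mathcal O(1)$ convex problems in $N_Q+1$ variables per user and slot. The total overhead is $\mathcal O(KN_F)$, as in \cite{CL}. Each user stores $\mathcal O(N_Q)$ numbers, and no queue length is reported.
\end{Rem}

\subsection{Convergence Analysis}

Let $e_k(m)=(\Nb_k/h_k)\phi(\kappa_k/m)$ be the mean energy of a packet sent with tag $m$. In the next lemma, $\av{\cdot}$ is the expected average over epoch $j$, given the past and the floors. The terms $o(1)$ tend to zero as $j\to\infty$ for a fixed system, uniformly in this conditioning.

\begin{Lem}[Performance within an Epoch]\label{lem:epoch}
The constants $M$ and $L_0$ can be chosen so that the following holds. Consider a non-silent epoch in which $\hat h_k=h_k$ for all $k$, $2M\le V\le\sqrt K$, and $|\sum_ka_k(\ell_k)m_k-1|\le1/K$. Then, for all $k$,
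\begin{align}
\av L&\le CV+o(1),\label{eq:e1}\\
\av{\one[Q_k>\ell_k]}&\le CV/K+o(1),\label{eq:e2}\\
\Big\langle\sum_np_{k,n}\Big\rangle&\le\Big(1+\frac C{V^2}\Big)a_k(\ell_k)e_k(m_k)+o(1).\label{eq:e3}
\end{align}
\end{Lem}
\begin{IEEEproof}See Appendix B.\end{IEEEproof}

\begin{Lem}[Convergence across Epochs]\label{lem:plan}
Almost surely, $\hat a_k\to a_k$, $\hat h_k=h_k$ eventually, and the plans converge to the unique minimizer $\pi^\infty$ of $F(\pi)+\sum_k\|\pi_k\|_2^2/K$ subject to
\begin{equation}\label{eq:tight}
\Psi(\pi)\le1-\eps,\qquad\pi_k(N_Q)\le P_k^d-\eta\quad\forall k.
\end{equation}
Moreover, $F(\pi^\infty)\le J_0+C\eps^{-1/2}$.
\end{Lem}
\begin{IEEEproof}See Appendix C.\end{IEEEproof}

\begin{Thm}[Almost Sure Feasibility and Cost]\label{thm:ach}
From any initial state, the algorithm satisfies \eqref{eq:pow} and \eqref{eq:drop} almost surely, with the expectations removed. Its cost
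\[
J^{\rm alg}=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_k\beta_kf(Q_k(t))
\]
satisfies $J^{\rm alg}\le J_0+C\eps^{-1/2}$ almost surely. The same bounds hold for the expected averages.
\end{Thm}
\begin{IEEEproof}See Appendix D.\end{IEEEproof}

\section{Optimality Gap and Asymptotic Performance}\label{sec:gap}

\subsection{Comparison with the Centralized Optimum}

The lower bounds require $f(1)\ge1/b$, so that every waiting packet is charged. This holds for the delay cost $f(q)=q$. We call the arrivals \emph{Bernoulli} if $A_k\in\{0,1\}$ for all $k$.

\begin{Thm}[Converse for All Policies]\label{thm:conv}
Let $f(1)\ge1/b$.
\begin{itemize}
\item[(i)] For any arrival laws, $J^*\ge c\,\eps^{-1/2}$.
\item[(ii)] For Bernoulli arrivals and $N_Q\ge2$, $J^*\ge J_0+c\,\eps^{-1/2}$.
\end{itemize}
\end{Thm}
\begin{IEEEproof}See Appendix E.\end{IEEEproof}

In case (ii), the term $\eps^{-1/2}$ in Theorem~\ref{thm:ach} thus has the best possible order on every instance, even for centralized policies. We can now state the main result.

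\begin{Thm}[Optimality Gap]\label{thm:main}
The algorithm is feasible, and almost surely
\begin{equation}\label{eq:main}
\frac{J^{\rm alg}-J^*}{K}\le\frac{C}{K\sqrt\eps}\le CK^{-2/3}.
\end{equation}
If $f(1)\ge1/b$, then also $J^{\rm alg}\le CJ^*$ at every load, and
\[
\frac{J^{\rm alg}}{J^*}\le1+\frac{CK^{-2/3}}{\rho-1}\qquad\text{when }\rho>1.
\]
\end{Thm}
\begin{IEEEproof}
Lemma~\ref{lem:static} and Theorem~\ref{thm:ach} give \eqref{eq:main}, and Theorem~\ref{thm:conv}(i) then gives $J^{\rm alg}\le CJ^*$. For a plan feasible in Problem~\ref{pr:static}, we have $\pi_k\cdot a_k\ge\lambda_k\pi_k(0)$. By \eqref{eq:reg},
\[
1\ge\Psi(\pi)\ge\rho-\frac CK\sum_k(1-\pi_k(0))\ge\rho-\frac CKF(\pi).
\]
Hence $J^*\ge J_0\ge c(\rho-1)K$, and the last claim follows from \eqref{eq:main}.
\end{IEEEproof}

\subsection{Comparison with Local Water-Filling}

A policy uses \emph{local water-filling} if, for some functions $\omega_k\ge0$,
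\begin{equation}\label{eq:wf}
p_{k,n}=s_{k,n}\big(\omega_k(Q_k)-1/G_{k,n}\big)^+.
\end{equation}
Its subband allocation is arbitrary and may be centralized. By \cite[Lemma~5]{CL}, the limit policy of that paper has this form, whatever Q-factors and multipliers it learns.

\begin{Thm}[Converse for Local Water-Filling]\label{thm:wf}
Let $f(1)\ge1/b$ and let the arrivals be Bernoulli. Every feasible policy of the form \eqref{eq:wf} has cost
\[
J\ge\frac{c}{\max\{1-\rho,\,K^{-1/2}\}}.
\]
\end{Thm}
\begin{IEEEproof}See Appendix F.\end{IEEEproof}

\section{Example and Discussions}\label{sec:disc}

Fix $N_F$, $N_Q$ and a channel law. Take identical users with Bernoulli arrivals, $\lambda_k=1/K$, $\kappa_k=\beta_k=1$, $P_k^d=1/2$ and $f(q)=q$. For $\rho\in[1/2,1]$, set $P_k=\lambda_k\Nb_k\phi(1/\rho)/h_k$. The load is then $\rho$, and all assumptions hold with one value of $b$. The cost is the average over users of the delay measure $\E[Q_k]/\lambda_k$ of \cite{CL}. Table~\ref{tab:cmp} lists the consequences of Theorems~\ref{thm:ach}--\ref{thm:wf} for large $K$.

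\begin{table}[h]
\centering\footnotesize
\begin{tabular}{|l|c|c|}
\hline
 & fixed $\rho<1$ & $\rho=1$\\
\hline
centralized optimum & $\Theta((1-\rho)^{-1/2})$ & $\Theta(K^{1/3})$\\
proposed algorithm & $\Theta((1-\rho)^{-1/2})$ & $\Theta(K^{1/3})$\\
local water-filling & $\Omega((1-\rho)^{-1})$ & $\Omega(K^{1/2})$\\
\hline
\end{tabular}
\caption{Average Delay in the Example.}\label{tab:cmp}
\end{table}

The limit policy of \cite{CL} is therefore either infeasible, or worse than the optimum by a factor of at least $c(1-\rho)^{-1/2}$ at fixed $\rho<1$ and $cK^{1/6}$ at $\rho=1$. So \cite[Theorem~2]{CL}, which restricts the power budgets only through feasibility, fails on this family. Its proof relies on the largest of $K$ gains growing like $\log K$, which does not happen with the finite channel alphabet assumed there.

Larger power budgets may be left unused. Suppose that $N_F$ and the products $P_kh_k$ stay fixed as $K$ grows, while the rest of Assumption~\ref{as:scale} holds. Each user can lower its budget until $r_k(\lambda_k)=2b^2$, which gives $\rho\le1/2$. Theorem~\ref{thm:ach}, with a larger $b$, then yields a gap per user of $\mathcal O(1/K)$. Our lower bounds do not address this regime.

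The results have three further limits. For $\rho\le1$ we prove that $J^{\rm alg}/J^*$ is bounded, not that it tends to one. The constants, including $K_0$, have not been optimized. Finally, we do not treat unbounded fading or the bit-level queue model of \cite[Sec.~II]{CL}.

\section{Summary}

We have given a distributive learning algorithm for the delay-optimal OFDMA uplink that meets all power and drop constraints almost surely. Its optimality gap per user is $\mathcal O(K^{-2/3})$, and its delay has the optimal order at every load. Local water-filling cannot achieve these guarantees. Broadcasting the number of active users in each slot is enough to obtain them.

\section*{Appendix A: Proof of Lemma \ref{lem:static}}

Fix a feasible policy with cost $J$, and horizons $T_i\to\infty$ along which its average cost tends to $J$. Here and in Appendices E and F, $\av Z$ denotes $\lim_iT_i^{-1}\sum_{t\le T_i}\E Z(t)$. Only finitely many processes occur, all with bounded averages, so the limits exist after passing to subsequences. The symbol $\Delta$ denotes a one-slot increment. For a bounded process $Z$ we have $\av{\Delta Z}=0$.

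Put $\pi_k(q)=\av{\one[Q_k=q]}$, $\theta_k=\av{\mu_k}$ and $x_k=\av{\sum_ns_{k,n}}/N_F$. Then $F(\pi)=J$, $\pi_k(N_Q)\le P_k^d$ and $\sum_kx_k=1$. From \eqref{eq:dyn} and $\av{\Delta Q_k}=0$,
\begin{equation}\label{eq:flow}
\theta_k=\av{a_k(Q_k-D_k)}\in[\pi_k\cdot a_k,\ \lambda_k].
\end{equation}
Write $r_k=r_k(\theta_k)\in[c,C]$, $g_k=g_k(\theta_k)$ and $r_{k,n}=\one[Q_k>0]\log(1+p_{k,n}G_{k,n})$. By Taylor's theorem,
\begin{align*}
h_kp_{k,n}&\ge e^{r_{k,n}}-1\\
&\ge e^{r_k}-1+e^{r_k}(r_{k,n}-r_k)+\tfrac12(r_{k,n}-r_k)^2.
\end{align*}
Multiply by $s_{k,n}/N_F$, sum over $n$ and average. We have $\av{\sum_ns_{k,n}r_{k,n}}/N_F=\kappa_k\theta_k=r_kg_k$ and $P_kh_k/N_F=g_k(e^{r_k}-1)$. Hence \eqref{eq:pow} gives
\begin{multline}\label{eq:curv}
\frac1{2N_F}\Big\langle\sum_ns_{k,n}(r_{k,n}-r_k)^2\Big\rangle\\
\le(r_ke^{r_k}-e^{r_k}+1)(x_k-g_k).
\end{multline}
The first factor on the right is positive, so $x_k\ge g_k$. By \eqref{eq:flow}, $\Psi(\pi)\le\sum_kg_k\le1$. Thus $\pi$ is feasible in Problem~\ref{pr:static}, and $J\ge J_0$.

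We record two consequences for later use. Define
\[
\sigma=1-\sum_kg_k(\theta_k)\in[0,1],\qquad v=\sum_k\frac{\kappa_k}{r_k}\mu_k.
\]
Then $v=N_F^{-1}\sum_{k,n}s_{k,n}r_{k,n}/r_k$. Jensen's inequality and \eqref{eq:curv} give
\begin{equation}\label{eq:v}
\av{(v-1)^2}\le C\sigma.
\end{equation}
In particular, $\av{v^2}\le C$. Also $\av v=\sum_kg_k\ge c$, and $v=0$ when all queues are empty. By the Cauchy--Schwarz inequality, some queue is nonempty for at least a fraction $c$ of the time. Therefore
\begin{equation}\label{eq:base}
J\ge c\qquad\text{if }f(1)\ge1/b.
\end{equation}

\section*{Appendix B: Proof of Lemma \ref{lem:epoch}}

A user below its floor is not served, and a user that has reached its floor never falls below it. The expected number of slots in which some user is below its floor is thus at most $\sum_kN_Q/\Pr[A_k\ge1]$. These slots contribute $o(1)$ to every average, so we state the drift bounds for the other slots only. Likewise, $\av{\Delta Z}=o(1)$ for each bounded function $Z$ of the queues and tags. Here $\E_t$ conditions on the past, before the channels of the current slot are drawn.

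\emph{Step 1: one-slot estimates.} Let $W$ be the sum of all tags, $Y=W+L_0$ and $\Lambda=L+L_0$. We require $L_0$ to be at least $1$, at least $2M$, and at least twice the largest possible tag. We also take $K_0\ge L_0$. Then
\[
c\Lambda\le Y\le C\Lambda,\qquad Y+\Delta W\ge Y/2.
\]
No constant depends on $M$ or $L_0$ until that parameter has been fixed.

Let $\iota$ be the conditional probability that nobody bids $1$ for a given subband. Then $\iota\le e^{-L/b}$. Since $\mu_k$ equals the fraction of subbands won divided by the oldest tag, departures reduce $W$ by $\tau(1-\iota)$ in expectation. User $k$ admits at most $\min\{A_k,N_Q-\ell_k\}$ packets, with equality if it is inactive. Since $a_k\le b/K$, the drift $y=\E_t[\Delta W]/\tau$ satisfies
\begin{equation}\label{eq:y}
u-C\Lambda/K\le y\le u+\iota+2/K.
\end{equation}
The variables $\bar A_k=\min\{A_k,N_Q\}$ are independent, are bounded by $b$, and have means at most $b\tau/K$. The added tags sum to at most $C\sum_k\bar A_k$, and at most one tag is deleted. It follows that
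\begin{equation}\label{eq:sec}
\E_t[(\Delta W)^2]\le C\tau,\quad\E_t[(Y+\Delta W)\bar A_k]\le C\tau\Lambda/K.
\end{equation}

\emph{Step 2: the number of active users is rarely small.} We have $\log(1+z)\ge z-z^2$ for $z\ge-1/2$. Hence
\[
\E_t[\Delta\log Y]\ge\tau(y/Y-C/Y^2).
\]
Put $S=\av{\Lambda^{-2}}$. Averaging, and using \eqref{eq:u}, \eqref{eq:y} and $\av{\Lambda^{-1}}\le\sqrt S$, we obtain
\[
(cM-C)S\le CM\sqrt S/V+C/K+o(1).
\]
Fix $M$ so that $cM-C\ge1$. Since $V^2\le K$, this gives
\begin{equation}\label{eq:S}
S\le C/V^2+o(1).
\end{equation}

\emph{Step 3: each user is rarely active.} Let $Z_k=Q_k-\ell_k$. Then
\[
\Delta(Z_kY)\le Z_k\Delta W+(Y+\Delta W)(\bar A_k-D_k).
\]
An active user wins each subband with probability at least $1/(bL)$. For such a user, $\E_t[(Y+\Delta W)D_k]\ge c_0\tau\Lambda/L$, where $c_0>0$ does not depend on $L_0$. For $L\ge1$ we have $\iota\le b/L$, and \eqref{eq:y} gives
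\[
Z_ky\le b\Big(\frac{M+2}{L_0}+\frac bL\Big)\le\frac{b(M+2+b)}{L_0}\cdot\frac\Lambda L.
\]
Fix $L_0$ so that, in addition, $L_0\ge2b(M+2+b)/c_0$. For an inactive user, $Z_k=D_k=0$. Using \eqref{eq:sec} and $\Lambda\ge L$, we get in both cases
\[
\E_t[\Delta(Z_kY)]\le C\tau\Lambda/K-\tfrac12c_0\tau\one[Z_k>0].
\]
Therefore
\begin{equation}\label{eq:ind}
\av{\one[Z_k>0]}\le C\av\Lambda/K+o(1).
\end{equation}

\emph{Step 4: total backlog.} We have $Yu\le C-c\Lambda/V$, $Y\iota\le C$ and $Y\le CK$. By \eqref{eq:y} and \eqref{eq:sec},
\[
\E_t[\Delta(Y^2)]\le\tau(2Yy+C)\le\tau(C-c\Lambda/V).
\]
Hence $\av\Lambda\le CV+o(1)$. This proves \eqref{eq:e1} and, with \eqref{eq:ind}, also \eqref{eq:e2}.

\emph{Step 5: power.} Since $L_0$ is now a constant, $\iota\le C\Lambda^{-2}$. From $\av y=o(1)$, \eqref{eq:u}, \eqref{eq:y} and \eqref{eq:S},
\begin{equation}\label{eq:umom}
\av u\ge-C/V^2-o(1),\qquad\av{u^2}\le C/V^2+o(1).
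\end{equation}
Let $E_k$ be the sum of $e_k(m)$ over the tags $m$ of user $k$. If its oldest tag is $m$, then \eqref{eq:p} gives $\sum_np_{k,n}=\mu_ke_k(m)$. Consequently,
\[
\E_t[\Delta E_k]\le\tau a_k(\ell_k)e_k(m_k(1+u))-\tau\,\E_t\sum_np_{k,n}.
\]
The function $m\mapsto\phi(\kappa_k/m)$ is smooth and decreasing, and $m_k,\kappa_k\in[c,C]$. Thus, for $|u|\le1/2$,
\[
e_k(m_k(1+u))\le e_k(m_k)(1-\zeta_ku+Cu^2),
\]
where $\zeta_k\in[0,C]$ is constant during the epoch. Averaging and applying \eqref{eq:umom} proves \eqref{eq:e3}.

\section*{Appendix C: Proof of Lemma \ref{lem:plan}}

The strong law of large numbers gives $\hat a_k\to a_k$, and the gain $h_k$ is eventually observed. Hence $\hat\eps\to\eps$, and the conditions of the load estimation step eventually hold. We work on this almost sure event. Take $K_0$ so that $\max\{\eta,K^{-2/3}\}<1/(2b)$, and let $\tilde F(\pi)=F(\pi)+\sum_k\|\pi_k\|_2^2/K\le F(\pi)+1$.

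There is a plan $\pi^\circ$ that satisfies \eqref{eq:tight} with $\Psi(\pi^\circ)<1-\eps$. If $\eps=K^{-2/3}$, Assumption~\ref{as:slater} provides it. If $\eps=1-\rho$, put mass $1/(2b)$ on $N_Q$ and the rest on $0$. The constraint set is compact and convex, and $\tilde F$ is strictly convex. So $\pi^\infty$ exists and is unique.

If $\eps=1-\rho$, the plan concentrated on $0$ satisfies \eqref{eq:tight}, and $F(\pi^\infty)\le1$. Otherwise, mix an optimal solution of Problem~\ref{pr:static} with the plan of Assumption~\ref{as:slater}, giving the latter weight $2b\max\{\eps,\eta\}$. The mixture satisfies \eqref{eq:tight} by convexity. Since $F\le b^2K$, we get $F(\pi^\infty)\le J_0+CK^{1/3}$. This proves the cost bound in both cases.

Let $\pi(\nu)$ be the response to a price $\nu>0$. Comparing it with $\pi^\circ$ in \eqref{eq:resp} gives
\[
\hat\Psi(\pi(\nu))\le\hat\Psi(\pi^\circ)+\tilde F(\pi^\circ)/\nu.
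\]
So there is a finite $\bar\nu$ such that, for all large $j$, every $\nu\ge\bar\nu$ passes. For large $j$, the final interval $[\nu_j^-,\nu_j^+]$ has length $j2^{-j}$, its upper end passes, and its lower end is zero or does not pass. In particular, $\nu_j^-\le\bar\nu$.

The response is the unique minimizer of a jointly continuous function over a fixed compact set. It is therefore continuous in the price and the estimates. Along any subsequence with $\nu_j^\pm\to\nu^*$, the plans converge to the minimizer $\pi^*$ of $\tilde F+\nu^*\Psi$ under the drop constraints in \eqref{eq:tight}. The upper ends give $\Psi(\pi^*)\le1-\eps$. If $\nu^*>0$, the lower ends give equality. These are sufficient conditions for optimality, so $\pi^*=\pi^\infty$. Hence the whole sequence converges to $\pi^\infty$.

\section*{Appendix D: Proof of Theorem \ref{thm:ach}}

Let $\mathcal F_j$ be the history at the start of epoch $j$, before the floors are drawn. By Lemma~\ref{lem:plan}, the following holds almost surely for all large $j$. The conditions of the load estimation step are met, $\hat h_k=h_k$, and every choice of floors that leaves the epoch non-silent satisfies
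\[
\Big|\sum_ka_k(\ell_k)m_k-1\Big|\le C\sum_k\|a_k-\hat a_k\|_\infty\le\frac1K.
\]
Also $2M\le M_1\le V\le M_1K^{1/3}\le\sqrt K$ for large $K_0$. Thus Lemma~\ref{lem:epoch} applies.

Given $\mathcal F_j$, the variable $X$ is a sum of independent terms in $[0,C/K]$, with mean $x=\hat\Psi(\pi)\ge c$. By Chebyshev's inequality, the epoch is silent with probability at most $C/K$. Moreover,
\begin{align*}
\big|\E[X-x\mid\mathcal F_j,\ell_k]\big|&\le C/K,\\
\E[(X-x)^2\mid\mathcal F_j,\ell_k]&\le C/K.
\end{align*}
We now bound the upper limits, as $j\to\infty$, of the epoch averages conditioned on $\mathcal F_j$.

\emph{Power.} Put $r=\kappa_k/\tilde m_k\in[c,C]$. Then $e_k(m_k)=(\Nb_k/h_k)\phi(rX)$ and $(\pi_k\cdot\hat a_k)(\Nb_k/h_k)\phi(r)=P_k$. Taylor's theorem gives
\[
\E[\phi(rX)\mid\mathcal F_j,\ell_k]\le\phi(rx)+C/K.
\]
Since $\phi'\ge1/2$ and $x\to\Psi(\pi^\infty)\le1-\eps$, the right side is at most $\phi(r)(1-c\eps+C/K)+o(1)$. Silent epochs use no power, and $\pi_k\cdot a_k/(\pi_k\cdot\hat a_k)\to1$. By \eqref{eq:e3}, the upper limit of the power is at most
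\[
P_k\,(1+C\eps/M_1^2)\,(1-c\eps+C/K),
\]
where $c$ and $C$ do not depend on $M_1$ or $M_2$. Fix $M_1\ge2M$ with $C/M_1^2\le c/2$. Since $\eps\ge K^{-2/3}$, we have $C/K\le c\eps/2$ for large $K_0$. The bound is then at most $P_k$.

\emph{Drop rate.} In a non-silent epoch, $Q_k=N_Q$ implies that $\ell_k=N_Q$ or that user $k$ is active. By \eqref{eq:e2}, the upper limit of the drop rate is at most
\[
P_k^d-\eta+CM_1K^{-2/3}+C/K.
\]
Fix $M_2$ so that this is at most $P_k^d$.

\emph{Cost.} In a non-silent epoch, $\sum_k\beta_kf(Q_k)\le\sum_k\beta_kf(\ell_k)+b^2L$. A silent epoch costs at most $b^2K$ per slot. By \eqref{eq:e1} and Lemma~\ref{lem:plan}, the upper limit of the cost is at most
\[
F(\pi^\infty)+CM_1\eps^{-1/2}+C\le J_0+C\eps^{-1/2}.
\]

\emph{Sample paths.} Let $U_j$ be the total of any of these three quantities over epoch $j$. For a fixed system they are bounded in each slot, so $U_j=\mathcal O(j)$. The martingale with increments $(U_j-\E[U_j|\mathcal F_j])/j^2$ is bounded in $L^2$ and converges almost surely. By Kronecker's lemma,
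\[
\sum_{j\le i}\big(U_j-\E[U_j|\mathcal F_j]\big)=o(i^2).
\]
The first $i$ epochs contain $i(i+1)/2$ slots, and an incomplete epoch contributes $\mathcal O(i)$. The three bounds therefore hold for the time averages almost surely. They hold in expectation by the reverse Fatou lemma.

\section*{Appendix E: Proof of Theorem \ref{thm:conv}}

We use the notation of Appendix A. As in \cite{BG}, the idea is that a small backlog requires a fluctuating drift, and that fluctuations of the service rate cost power. In this appendix and the next, $\E_t$ also conditions on the current channels and action, and $y=\E_t[\Delta W]/\tau$.

\begin{Lem}[A Small Backlog Needs a Large Drift]\label{lem:fluct}
Let $W=\sum_kw_k(Q_k)$ with $w_k\ge0$. Let $\mathcal K$ be a set of users with $\sum_{k\in\mathcal K}\pi_k(0)\ge c_1K$, where $c_1>0$ depends only on $b$. Suppose that any arrival at an empty queue $k\in\mathcal K$ raises $w_k$ by at least $c_1$. Then $\av{|y|}\ge c/(1+\av W)$.
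\end{Lem}
\begin{IEEEproof}
Let $KI$ be the number of empty queues in $\mathcal K$, and condition also on the departure outcome. Since $b\tau\le1/2$, there is no arrival with probability at least $1/2$. With probability at least $\tau I/(2b^2)$, exactly one user has arrivals, and this user is an empty member of $\mathcal K$. On the second event, $\Delta W$ exceeds its value on the first by at least $c_1$. So $|\Delta W|\ge c_1/2$ throughout one of the two events, and hence with probability at least $c\tau I$.

For all real $z$ we have $e^{-z}\ge1-z+\min\{z^2,1\}/3$. For $U\ge1$, it follows that
\[
0=\frac{\av{\Delta e^{-W/U}}}{\tau}\ge-\frac{\av{|y|}}U+\frac{c\,\av{Ie^{-W/U}}}{U^2}.
\]
Now $Ie^{-W/U}\ge I-W/U$ and $\av I\ge c_1$. Taking $U=1+2\av W/c_1$ proves the claim.
\end{IEEEproof}

We treat both parts of the theorem together. In case (ii), call a user \emph{parked} if $Q_k=N_Q$. In case (i), no user is parked. Let $B$ be the average number of users that are nonempty and not parked. Put $\Gamma=J$ in case (i) and $\Gamma=J-J_0$ in case (ii).

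\emph{Step 1: backlog and spare bandwidth.} We claim that
\begin{equation}\label{eq:slack}
B\le C\Gamma,\qquad\sigma\le(1-\rho)^++C\Gamma/K.
\end{equation}
In case (i), the first bound follows from $\beta_kf(1)\ge b^{-2}$. The second then follows from $\theta_k\ge\lambda_k\pi_k(0)$ and \eqref{eq:reg}.

In case (ii), $a_k(q)=\lambda_k$ for $q<N_Q$. Put $d=\sum_k\pi_k(N_Q)$. For $z\in[0,1]$, let $\pi_k^z$ put mass $(1-z)\pi_k(N_Q)$ on $N_Q$ and the rest on $0$. By \eqref{eq:flow} and \eqref{eq:reg}, there is a constant $C_1$ such that
\[
\Psi(\pi^z)\le1-\sigma+C_1zd/K,\qquad F(\pi^z)\le J-c(B+zd).
\]
Take the largest $z\in[0,1]$ with $C_1zd/K\le\sigma$. Then $\pi^z$ is feasible in Problem~\ref{pr:static}, so $B+zd\le C\Gamma$. If $z<1$, then $\sigma=C_1zd/K\le C\Gamma/K$. If $z=1$, then $d\le C\Gamma$, and $\theta_k\ge\lambda_k(1-\pi_k(N_Q))$ gives $\sigma\le1-\rho+Cd/K$. This proves \eqref{eq:slack}.

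\emph{Step 2: the workload.} Put $\bar m_k=\kappa_k/r_k(\theta_k)\in[c,C]$ and
\[
W=\sum_{k\text{ not parked}}\bar m_kQ_k,\qquad\alpha=\sum_{k\text{ not parked}}\bar m_k\lambda_k.
\]
Then $\av W\le CB$, $W\le CK$ and $\alpha\le C$. Define $\xi$ by $y=\alpha-v+\xi$. We claim that
\begin{equation}\label{eq:rem}
\av{|\xi|}\le CB/K,\qquad\av{|\Delta\alpha|}\le C\tau B/K^2.
\end{equation}
In case (i), $\alpha$ is constant. The admitted rate of a user differs from $\lambda_k$ only when its queue is nonempty, and then by at most $b/K$. This gives \eqref{eq:rem}.

In case (ii), the contribution of user $k$ to $W$ changes by $\bar m_k(A_k\one[Q_k<N_Q]-D_k)$, except in slots of three kinds:
\begin{enumerate}
\item the user becomes parked;
\item the user ceases to be parked;
\item the user is parked and has both a departure and an arrival.
\end{enumerate}
The first kind has frequency at most $\lambda_k\tau\pi_k(N_Q-1)$, and the second has the same frequency as the first. The third is no more frequent than the second, because $\Pr[A_k=1]\le1/2$. Since $N_Q\ge2$, these frequencies sum over $k$ to at most $C\tau B/K$. Each exception alters $\Delta W$ by at most $C$ and changes $\alpha$ by at most $C/K$. This again gives \eqref{eq:rem}.

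\emph{Step 3: the drift is small.} We have
\[
\Delta((\alpha-1)W)=(\alpha-1)\Delta W+(W+\Delta W)\Delta\alpha.
\]
The left side has average zero, so \eqref{eq:rem} gives $|\av{(\alpha-1)y}|\le CB/K$. Since $\alpha-1=y+(v-1)-\xi$,
\[
\av{(\alpha-1)^2}\le\av{(\alpha-1)(v-1)}+CB/K.
\]
Hence $\av{(\alpha-1)^2}\le\av{(v-1)^2}+CB/K$. Together with \eqref{eq:v}, \eqref{eq:rem} and $B\le K$, this yields
\begin{equation}\label{eq:ysmall}
\av{|y|}^2\le C(\sigma+B/K).
\end{equation}

\emph{Step 4: conclusion.} If $B>K/(2b)$, then $\Gamma\ge cK\ge c\,\eps^{-1/2}$. Otherwise $\sum_k\pi_k(0)\ge K/b-B\ge K/(2b)$, and Lemma~\ref{lem:fluct} applies with all users in $\mathcal K$. With \eqref{eq:slack} and \eqref{eq:ysmall}, it gives
\[
(1+\Gamma)^2\big((1-\rho)^++\Gamma/K\big)\ge c.
\]
Thus $1+\Gamma\ge c_2\eps^{-1/2}$ for a constant $c_2>0$. If $c_2\eps^{-1/2}\ge2$, then $\Gamma\ge c_2\eps^{-1/2}/2$. Otherwise $\eps>c_2^2/4\ge K^{-2/3}$ for large $K_0$. In that case $\rho<1$ and $J_0=0$, and \eqref{eq:base} gives $\Gamma=J\ge c\,\eps^{-1/2}$. Taking the infimum over feasible policies completes the proof.

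\section*{Appendix F: Proof of Theorem \ref{thm:wf}}

Let $B=\sum_k(1-\pi_k(0))$ and $\mathcal K=\{k:\pi_k(0)\ge1/2\}$. By \eqref{eq:base}, $J\ge c(1+B)$, so we may assume that $B\le K/4$. At most $2B$ users lie outside $\mathcal K$. Hence $\sum_{k\in\mathcal K}\pi_k(0)\ge K/4$.

Fix $k\in\mathcal K$. Its queue leaves state $0$ with frequency $\lambda_k\tau\pi_k(0)$. It can return only through a departure in state $1$, so
\begin{equation}\label{eq:cross}
\av{\mu_k\one[Q_k=1]}\ge\lambda_k\pi_k(0).
\end{equation}
In particular, $r'=\log(\omega_k(1)h_k)$ is positive. In state $1$, every subband on which the user transmits has a spectral efficiency $r\in(0,r']$. By \eqref{eq:wf}, its energy per nat is
\[
\omega_k(1)\frac{1-e^{-r}}r\ge\omega_k(1)\frac{1-e^{-r'}}{r'}=\frac{\phi(r')}{h_k}.
\]
With \eqref{eq:cross} and \eqref{eq:pow}, this gives $r'\le r_k(\lambda_k\pi_k(0))$. Put $\bar w_k=\kappa_k/r_k(\lambda_k\pi_k(0))\in[c,C]$. Then
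\begin{equation}\label{eq:cap}
\bar w_k\mu_k\one[Q_k=1]\le\frac1{N_F}\sum_ns_{k,n},
\end{equation}
and, by \eqref{eq:reg},
\[
\lambda_k\bar w_k\ge g_k(\lambda_k\pi_k(0))\ge g_k(\lambda_k)-C(1-\pi_k(0))/K.
\]

Now let $W=\sum_{k\in\mathcal K}\bar w_k\one[Q_k>0]$, so that $\av W\le CB$. By \eqref{eq:cap}, departures reduce $W$ at rate at most one. The users outside $\mathcal K$ contribute at most $CB/K$ to $\rho$. Hence
\begin{align*}
y&\ge\sum_{k\in\mathcal K}\lambda_k\bar w_k\one[Q_k=0]-1\\
&\ge\rho-1-\frac CK\Big(B+\sum_k\one[Q_k>0]\Big).
\end{align*}
Since $\av y=0$, we get $\av{|y|}=2\av{(-y)^+}\le2(1-\rho)^++CB/K$. Lemma~\ref{lem:fluct} now gives
\[
(1+B)\big((1-\rho)^++B/K\big)\ge c.
\]
Therefore $1+B\ge c/\max\{1-\rho,K^{-1/2}\}$, and $J\ge c(1+B)$ proves the theorem.

\end{document}
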